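\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\fd}{\mathfrak{d}}

\title{Landscape analysis for shallow neural networks:\\
Universality and hardness for cubic activation\\
and an affine target with independent noise inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

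\begin{document}
\maketitle

\begin{abstract}
Ibragimov, Mukhammadiev, and Salimova classified the critical points of the true loss for shallow networks with cubic activation, one uniformly distributed input, and an affine target. All non-global local minimizers have the same realization function, and they are recognized by counting signs. We keep the activation, the target, and the law of this input, and append $m$ noise inputs that are independent of it. Our first main result shows that, for $m\ge2$, the landscape of any quartic form on the unit sphere of $\R^m$ is then reproduced inside the loss landscape, with its critical points and local minimizers. This happens at every width $h\ge2$, for noise that is uniform on a suitable convex body arbitrarily close to a ball. Thus, for suitable $m$ and suitable bodies, families of realization functions of non-global local minimizers take the shape of any real algebraic set, there are $2^{m-1}$ different non-global local minimum values, and saddle points admit no descent of order less than $2^m$. Our second main result shows that, for every fixed $h\ge2$ and with $m$ part of the input, deciding whether a parameter vector is a local minimizer is complete for the universal theory of the reals. Here the noise has a nearly constant polynomial density on the ball. Finally, for the uniform distribution on the cube and $h\ge 2m+1$ we exhibit $2^m$ realization functions of non-global local minimizers.
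\end{abstract}

\tableofcontents

\section{Introduction}

A list of all critical points of a training problem, together with their types, says exactly where a gradient method can come to rest. For artificial neural networks (ANNs) with a nonlinear activation such lists are rare. Cheridito, Jentzen, and Rossmannek \cite{CJR} obtained them for shallow ANNs with one input, an affine target, and the ReLU, leaky ReLU, or quadratic activation. Ibragimov, Mukhammadiev, and Salimova \cite{IMS} did so for the cubic activation.

The answer in \cite[Theorem~1.2]{IMS} is very rigid. For the target $x\mapsto x$ on $[-1,1]$, a parameter vector is a non-global local minimum point if and only if it realizes $x\mapsto\frac75x^3$ and exactly one of its hidden neurons has a nonnegative slope. In particular, there is one non-global local minimum value, and such points can be recognized in polynomial time. Moreover, the curves in \cite[Subsection~5.1]{IMS} leave every saddle point with a decrease of the loss of order at most nine in the distance travelled.

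More complicated landscapes are known when the \emph{target} is chosen for the purpose. Shallow ReLU networks can have uncountably many realization functions of non-global local minimum points for suitable Lipschitz targets \cite{IJKR}. For polynomial neural networks (PNNs), that is, ANNs with monomial activations, local minimum points with proportional neurons are constructed for suitable polynomial targets in \cite[Theorem~2]{WWLMG} and \cite[Example~3.7]{GKM}. The role of the input distribution is studied in \cite{ABKPT}, where quadratic networks are shown to have exponentially more critical points for general independent inputs than for Gaussian ones. Loss surfaces of large deep networks contain approximations of arbitrary low-dimensional patterns as slices \cite{COPJ}, although a local minimum point of a slice need not be one of the loss.

On the computational side, recognizing local minimum points is co-NP-hard for general quartic polynomials \cite{MK} and possible in polynomial time for cubic ones \cite{AZ}. For ANNs, hardness of local optimality tests has been derived from the nonsmoothness of ReLU and max-pooling units \cite{TS,Ye}. Global training is complete for the existential theory of the reals \cite{AKM}.

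In this work we ask how much of the classification in \cite{IMS} survives a mild change. The target stays $x\mapsto x$ and $x$ stays uniform on $[-1,1]$, but the network also receives an input $y\in\R^m$ which is independent of $x$ and so carries no information about the target. For $m,h\in\N$, $\fd=(m+3)h+1$, and $\theta=((u_i,w_i,b_i,v_i)_{i=1}^h,c)\in\R^{\fd}$ with $w_i\in\R^m$ let
\begin{equation}\label{eq:N}
\cN^\theta(x,y)=c+\sum_{i=1}^h v_i\bigl(u_ix+\langle w_i,y\rangle+b_i\bigr)^3 .
\end{equation}
For a compactly supported probability density $\varrho$ on $\R^m$ let
\begin{equation}\label{eq:L}
\loss(\theta)=\frac12\int_{-1}^1\int_{\R^m}|\cN^\theta(x,y)-x|^2\,\varrho(y)\,dy\,dx .
\end{equation}
We write $\loss_K$ if $\varrho$ is the uniform density on a convex body $K$. Up to a factor, $\loss_K$ is the squared Lebesgue $L^2$ error over the convex domain $[-1,1]\times K$, so it is the direct analogue of the loss in \cite{IMS}.

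The mechanism behind our results is as follows. Neurons without biases cannot produce $x$, but two of them can produce $\alpha x^3+\beta x\langle e,y\rangle^2$. The network therefore uses $\langle e,y\rangle^2$ as a substitute for a constant. The substitute is the better the smaller the kurtosis of $\langle e,y\rangle$ is. We prove that, if all these kurtoses lie strictly between $\frac32$ and $3$, then near suitable networks of this form the loss can be lowered only by turning $e$. Locally, training thus becomes minimization of kurtosis, a classical objective in independent component analysis (cf., e.g., \cite{DL}). This objective can be an arbitrary quartic form, up to scaling and an additive constant.

\subsection{First main result: Every quartic landscape occurs over a convex domain}

Let $\Ball$ and $\Sph$ be the closed unit ball and the unit sphere of $\R^m$. Theorem~\ref{thm:univ} places a copy of $\Sph$ in the parameter space on which the loss is an increasing function of a prescribed quartic form. It also retracts a full neighborhood onto this copy without increasing the loss. The second property is what preserves local minimum points.

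\begin{theorem}\label{thm:univ}
Let $m\ge2$, $\varepsilon\in(0,1)$, and let $P$ be a homogeneous polynomial of degree four on $\R^m$. Then there exist a convex body $K=-K$ with $(1-\varepsilon)\Ball\subseteq K\subseteq(1+\varepsilon)\Ball$ and an analytic function $\Psi$ on an open interval containing $P(\Sph)$, with $\Psi>0$ and $\Psi'>0$, such that the following holds. For every $h\ge2$ there exist an open set $\cU\subseteq\R^{\fd}$ and analytic maps $\Theta\colon\Sph\to\cU$ and $\pi\colon\cU\to\Sph$ such that for all $e\in\Sph$, $\theta\in\cU$
\begin{enumerate}
\item it holds that $\pi(\Theta(e))=e$, $\loss_K(\Theta(e))=\Psi(P(e))$, and $\loss_K(\theta)\ge\Psi(P(\pi(\theta)))$,
\item $\Theta(e)$ is a critical point of $\loss_K$ if and only if $e$ is a critical point of $P|_{\Sph}$, and
\item $\Theta(e)$ is a non-global local minimum point of $\loss_K$ if and only if $e$ is a local minimum point of $P|_{\Sph}$.
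\end{enumerate}
\end{theorem}

The body $K$ does not depend on the width, so overparameterization removes none of this structure. Suitable choices of $P$ give the following lower bounds.

\begin{corollary}\label{cor:intro}
In each of the following statements $K=-K$ is a convex body which can be taken arbitrarily close to $\Ball$.
\begin{enumerate}
\item For every non-empty real algebraic set $A$ there exist $m$ and $K\subseteq\R^m$ such that for every $h\ge2$ there is an open set $\cU'\subseteq\R^{\fd}$ with the following property. The minimum points of $\loss_K|_{\cU'}$ are non-global local minimum points of $\loss_K$, and the set of their realization functions is homeomorphic to $A$.
\item For every $m\ge2$ there exists $K\subseteq\R^m$ such that, for every $h\ge2$, $\loss_K$ takes at least $2^{m-1}$ different values at non-global local minimum points.
\item For every $m\ge2$ there exists $K\subseteq\R^m$ such that for every $h\ge2$ there are a saddle point $\vartheta$ of $\loss_K$ and $C>0$ with $\loss_K(\theta)\ge\loss_K(\vartheta)-C|\theta-\vartheta|^{2^m}$ for all $\theta$ near $\vartheta$.
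\end{enumerate}
\end{corollary}

At a fixed width, neither the number of values in (ii) nor the order in (iii) can grow faster than exponentially in $m$; see Remark~\ref{rem:upper}.

\subsection{Second main result: Recognizing local minimum points is $\forall\R$-complete}

The class $\forall\R$ consists of the decision problems that reduce in polynomial time to deciding the truth of a universally quantified Boolean combination of integer polynomial inequalities over $\R$. It contains co-NP. The complements of its problems form the class $\exists\R$. Our construction of the bodies in Theorem~\ref{thm:univ} gives no finite description of them, so we now perturb the density on the ball instead of its boundary.

\begin{theorem}\label{thm:hard}
Fix an integer $h\ge2$ and a rational $\varepsilon\in(0,1)$. Then the following problem is $\forall\R$-complete, and in particular co-NP-hard.
\begin{description}
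\item[Input.] A number $m\in\N$, a vector $\theta\in\mathbb{Q}^{\fd}$, and an even polynomial $\psi\in\mathbb{Q}[y_1,\dots,y_m]$ of degree at most four such that the absolute values of the coefficients of $\psi-1$ sum to at most $\varepsilon$.
\item[Question.] Is $\theta$ a local minimum point of \eqref{eq:L}, where $\varrho$ is proportional to $\psi\mathbf 1_{\Ball}$?
\end{description}
The problem remains $\forall\R$-hard if $\theta$ is required to be a critical point with positive loss.
\end{theorem}

The loss in Theorem~\ref{thm:hard} is a polynomial of degree eight which can be written down in polynomial time. Nevertheless, unless $\mathrm{P}=\exists\R$ (and hence $\mathrm P=\mathrm{NP}$), no efficiently checkable criterion can take the place of the sign count of \cite{IMS}, even for two hidden neurons.

\subsection{A complementary result: The uniform distribution on the cube}

Exponentially many non-global local minima occur even if nothing is tuned.

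\begin{theorem}\label{thm:cube}
Let $m,h\in\N$, $K=[-1,1]^m$, and let $J\subseteq\{1,\dots,m\}$ have $s$ elements, where $2s+1\le h$. Then $\loss_K$ has a non-global local minimum point $\vartheta$ with exactly $2s+1$ distinct pivots, exactly $2s+1$ positive slopes, and
\[
\cN^\vartheta(x,y)=\frac{7x^3+3x\sum_{j\in J}y_j^2}{s+5},\qquad \loss_K(\vartheta)=\frac{4}{15(s+5)} .
\]
In particular, for $h\ge2m+1$ the non-global local minimum points have at least $2^m$ different realization functions.
\end{theorem}

The case $J=\varnothing$ is the function found in \cite{IMS}. We do not claim that the points constructed here exhaust the local minimum points. We also leave open whether the recognition problem is hard for the uniform distribution on the cube itself.

\subsection{Structure of the article}

Section~\ref{sec:expansion} expands the loss around the best approximation that uses one noise direction. Section~\ref{sec:retract} deduces that kurtosis governs the loss near these approximations. Section~\ref{sec:convex} constructs convex bodies with prescribed kurtosis and proves Theorem~\ref{thm:univ} and Corollary~\ref{cor:intro}. Theorems~\ref{thm:hard} and~\ref{thm:cube} are proved in Sections~\ref{sec:hard} and~\ref{sec:cube}.

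\subsection{Notation and terminology}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. As in \cite{IMS}, a \emph{saddle point} is a critical point that is not a local extremum, and the \emph{slope} of the $i$-th hidden neuron is $v_iu_i^3$. Its \emph{pivot} is the hyperplane on which $u_ix+\langle w_i,y\rangle+b_i$ vanishes. Realization functions carry the topology of the finite-dimensional space of cubic polynomials.

Two observations from \cite{IMS} carry over and will be used without comment. The loss is strictly convex in $c$, so it has no local maximum points. Moreover, $\frac t3((1+\frac xt)^3-1)\to x$ uniformly on $[-1,1]$ as $t\to\infty$. Hence $\inf\loss=0$, and every local minimum point with positive loss is non-global.

\section{Explicit expansion of the loss function}\label{sec:expansion}

In this section we fix the probabilistic framework in Setting~\ref{setting} and attach a cubic polynomial $F_e$ to every noise direction $e$. Lemma~\ref{lem:identity} expresses the loss exactly through the distance to $F_e$ and a correction term. Lemma~\ref{lem:lower} turns this into a lower bound which is quadratic in the biases and in the weights orthogonal to $e$.

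\subsection{PNNs with independent noise inputs}

\begin{setting}\label{setting}
Let $m,h\in\N$ and $\sigma>0$, and let $X$ be uniform on $[-1,1]$. Let $Y$ be an $\R^m$-valued random vector which is independent of $X$, has an even and compactly supported density, and satisfies $\E[YY^\top]=\sigma^2I$. Let $\loss(\theta)=\|\cN^\theta(X,Y)-X\|^2$. For $\omega\in\R^m$ and $e\in\Sph$ let
\[
Z_\omega=\sigma^{-1}\langle\omega,Y\rangle,\qquad \kappa(e)=\E[Z_e^4],
\]
and assume that $\frac32<\kappa(e)<3$ for all $e\in\Sph$. For $k>1$ let
\[
\alpha_k=\frac{35(k-1)}{25k-21},\quad \beta_k=\frac{4}{25k-21},\quad \zeta_k=\frac{2}{\sqrt{105(k-1)}},\quad \Phi(k)=\frac{4(k-1)}{3(25k-21)} .
\]
For $e\in\Sph$ and $k=\kappa(e)$ let
\[
F_e(x,y)=\alpha_kx^3+\beta_k\sigma^{-2}x\langle e,y\rangle^2,\qquad g_e(\omega)=\E\bigl[(k-Z_e^2)Z_\omega^2\bigr].
\]
For $\theta$ with $u_1\cdots u_h\ne0$ let $a_i=v_iu_i^3$, $\omega_i=\sigma w_i/u_i$, and $p_i=b_i/u_i$.
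\end{setting}

We identify polynomials in $(x,y)$ with their values at $(X,Y)$, which loses nothing since $(X,Y)$ has a density. Thus $\cN^\theta=c+\sum_ia_i(X+Z_{\omega_i}+p_i)^3$. For later use we note that
\begin{equation}\label{eq:relations}
3\alpha_k\zeta_k^2=\beta_k,\qquad \tfrac25\alpha_k=\tfrac72(k-1)\beta_k,\qquad \Phi(k)>0,\qquad\Phi'(k)>0 .
\end{equation}

\subsection{The loss near a best approximation with one noise direction}

\begin{lemma}[Exact expansion]\label{lem:identity}
Assume Setting~\ref{setting}, let $e\in\Sph$, $k=\kappa(e)$, and let $\theta$ satisfy $u_1\cdots u_h\ne0$. Then
\begin{equation}\label{eq:identity}
\loss(\theta)=\Phi(k)+\|\cN^\theta-F_e\|^2-2\beta_k\sum_{i=1}^ha_i\bigl(g_e(\omega_i)+(k-1)p_i^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Let $r=F_e-X$. From $\E X^2=\frac13$, $\E X^4=\frac15$, and $\E X^6=\frac17$ we get
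\[
\E[X^3r]=\frac{\alpha_k}7+\frac{\beta_k}5-\frac15=0,\qquad
\E[Xr\mid Y]=\frac{\alpha_k}5+\frac{\beta_k}3Z_e^2-\frac13=\frac{\beta_k}3(Z_e^2-k).
\]
Hence $\E[XZ_e^2r]=0$. It follows that $\E[F_er]=0$ and $\|r\|^2=-\E[Xr]=\frac13\beta_k(k-1)=\Phi(k)$.

Since $r$ is odd in $X$, the terms of $\cN^\theta$ that are even in $X$ are orthogonal to $r$. Therefore
\[
\E[\cN^\theta r]=\beta_k\sum_ia_i\,\E\bigl[(Z_e^2-k)(Z_{\omega_i}+p_i)^2\bigr]=-\beta_k\sum_ia_i\bigl(g_e(\omega_i)+(k-1)p_i^2\bigr),
\]
where the mixed terms vanish because $Y$ is symmetric. Expanding $\loss(\theta)=\|(\cN^\theta-F_e)+r\|^2$ gives \eqref{eq:identity}.
\end{proof}

For $a,z\in\R^h$, $k>1$, and $C,\gamma\in\R$ we define a quadratic form on $\R^h$ by
\begin{equation}\label{eq:Q}
Q^{a,z,k}_{C,\gamma}(t)=\frac45\Bigl(\sum_ia_it_i\Bigr)^2+C\Bigl(\sum_ia_iz_it_i\Bigr)^2-2\beta_k\gamma\sum_ia_it_i^2 .
\end{equation}
The next lemma adapts $e$ to $\theta$. This removes all terms of \eqref{eq:identity} that are linear in the weights orthogonal to $e$ from the last sum, whether or not $e$ is a critical point of $\kappa$.

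\begin{lemma}[Lower bound]\label{lem:lower}
Assume Setting~\ref{setting}, let $\theta$ satisfy $u_1\cdots u_h\ne0$, and let $e\in\Sph$ be an eigenvector of $\sum_ia_i\omega_i\omega_i^\top$. Let $k=\kappa(e)$ and $z_i=\langle\omega_i,e\rangle$. Let $f_1,\dots,f_{m-1}$ be an orthonormal basis of $e^\perp$ which diagonalizes $g_e|_{e^\perp}$, with eigenvalues $\gamma_1,\dots,\gamma_{m-1}$, and let $t^j=(\langle\omega_i,f_j\rangle)_{i=1}^h$. Then
\begin{equation}\label{eq:lower}
\loss(\theta)-\Phi(k)\ \ge\ Q^{a,z,k}_{12,\,k-1}(p)+\sum_{j=1}^{m-1}Q^{a,z,k}_{18,\,\gamma_j}(t^j).
\end{equation}
If $p=t^1=\dots=t^{m-1}=0$, then $\loss(\theta)-\Phi(k)=\|\cN^\theta-F_e\|^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
The eigenvector property means that
\begin{equation}\label{eq:eigen}
\sum_ia_iz_it_i^j=0\qquad\text{for all }j .
\end{equation}
Expand $g_e(\omega_i)$ using $\omega_i=z_ie+\sum_jt_i^jf_j$. We have $g_e(e)=0$, and by \eqref{eq:eigen} the mixed terms between $e$ and $f_j$ cancel in the weighted sum over $i$. Hence
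\begin{equation}\label{eq:gsum}
\sum_ia_ig_e(\omega_i)=\sum_j\gamma_j\sum_ia_i(t_i^j)^2 .
\end{equation}
Together with \eqref{eq:identity} this proves the last assertion.

Next consider the pairwise orthogonal random variables
\[
X^2-\tfrac13,\qquad (X^2-\tfrac13)Z_{f_j}\quad(1\le j\le m-1),\qquad XZ_e .
\]
Their squared norms are $\frac4{45}$, $\frac4{45}$, and $\frac13$. All are orthogonal to $F_e$, which is odd in $X$ and even in $Y$. With $\eta_i=Z_{\omega_i}+p_i$ we have
\[
\cN^\theta=c+\sum_ia_i\bigl(X^3+3X^2\eta_i+3X\eta_i^2+\eta_i^3\bigr).
\]
So their inner products with $\cN^\theta$ are $\frac4{15}\sum_ia_ip_i$, $\frac4{15}\sum_ia_it_i^j$, and $2\sum_ia_iz_ip_i$. Bessel's inequality yields
\[
\|\cN^\theta-F_e\|^2\ge\frac45\Bigl(\sum_ia_ip_i\Bigr)^2+\frac45\sum_j\Bigl(\sum_ia_it_i^j\Bigr)^2+12\Bigl(\sum_ia_iz_ip_i\Bigr)^2 .
\]
Insert this and \eqref{eq:gsum} into \eqref{eq:identity}. The terms with the factor $18$ in \eqref{eq:lower} vanish by \eqref{eq:eigen}, so \eqref{eq:lower} follows.
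\end{proof}

\section{Kurtosis as a retract of the loss landscape}\label{sec:retract}

In this section we realize $F_e$ by networks of any width $h\ge2$ and show that the forms in \eqref{eq:lower} are positive definite there. Surplus neurons are given negative slopes. Splitting a neuron into copies goes back to Fukumizu and Amari \cite{FA}, and the sign pattern is the one that produces the local minimum points in \cite[Subsection~5.3]{IMS}. Lemma~\ref{lem:cluster}, a special case of Acz\'el's inequality, isolates what we need from it. The main result of the section is Proposition~\ref{prop:retract}.

\subsection{Hidden neurons with a common pivot}

\begin{lemma}[One positive slope]\label{lem:cluster}
Let $l\in\N$, $a_1>0$, and $a_2,\dots,a_l<0$ satisfy $A=\sum_ia_i>0$. Let $t\in\R^l$ and $\bar t=A^{-1}\sum_ia_it_i$. Then $\sum_ia_it_i^2\le A\bar t^{\,2}$, and the inequality is strict unless $t_1=\dots=t_l$.
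\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
The difference of the two sides is $\sum_ia_i(t_i-\bar t)^2$, which is unchanged when a constant is added to all $t_i$. We may thus assume $t_1=0$. Then $\sum_ia_it_i^2\le0\le A\bar t^{\,2}$, and the first inequality is strict unless $t=0$.
\end{proof}

For $h\ge2$, $e\in\Sph$, and $k=\kappa(e)$ let $\Theta(e)\in\R^{\fd}$ be given by $c=0$, $u_i=1$, $b_i=0$, $v_i=a_i$, and $w_i=\sigma^{-1}z_ie$, where
\begin{equation}\label{eq:Theta}
a=\frac{\alpha_k}2\,(1,\ h-1,\ -1,\dots,-1),\qquad z=\zeta_k\,(-1,\ 1,\ 1,\dots,1).
\end{equation}
The slopes of the neurons $2,\dots,h$ sum to $\alpha_k/2$. Hence \eqref{eq:relations} gives
\[
\cN^{\Theta(e)}=\frac{\alpha_k}2\bigl((X-\zeta_kZ_e)^3+(X+\zeta_kZ_e)^3\bigr)=F_e .
\]

\begin{lemma}[Positive definiteness]\label{lem:pd}
Assume Setting~\ref{setting} with $h\ge2$, let $e\in\Sph$, $k=\kappa(e)$, and let $a,z$ be as in \eqref{eq:Theta}. Then $Q^{a,z,k}_{12,k-1}$ is positive definite, and so is $Q^{a,z,k}_{18,\gamma}$ for every eigenvalue $\gamma$ of $g_e|_{e^\perp}$.
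\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pd}]
Let $t\in\R^h$. Define $S,D\in\R$ by $S-D=t_1$ and $S+D=\frac2{\alpha_k}\sum_{i\ge2}a_it_i$. Then $\sum_ia_it_i=\alpha_kS$ and $\sum_ia_iz_it_i=\alpha_k\zeta_kD$. Lemma~\ref{lem:cluster}, applied to the neurons $2,\dots,h$, shows that $\sum_ia_it_i^2\le\alpha_k(S^2+D^2)$. For $\gamma>0$ we obtain from \eqref{eq:relations} that
\[
Q^{a,z,k}_{C,\gamma}(t)\ge2\alpha_k\beta_k\Bigl[\bigl(\tfrac72(k-1)-\gamma\bigr)S^2+\bigl(\tfrac C6-\gamma\bigr)D^2\Bigr],
\]
with strict inequality unless $t_2=\dots=t_h$. The form is therefore positive definite whenever
\begin{equation}\label{eq:range}
0<\gamma<\min\{\tfrac72(k-1),\tfrac C6\}.
\end{equation}
For $(C,\gamma)=(12,k-1)$ this holds because $1<k<3$.

Now let $f\in\Sph$ be orthogonal to $e$. Expanding $\E(Z_e+Z_f)^4+\E(Z_e-Z_f)^4$ gives
\[
12\,\E[Z_e^2Z_f^2]=4\kappa\Bigl(\frac{e+f}{\sqrt2}\Bigr)+4\kappa\Bigl(\frac{e-f}{\sqrt2}\Bigr)-2\kappa(e)-2\kappa(f)<24-6 .
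\]
Thus $0\le\E[Z_e^2Z_f^2]<\frac32<k$, so every eigenvalue of $g_e|_{e^\perp}$ lies in $(0,k]$. Since $\frac32<k<3$ implies $k<\min\{\frac72(k-1),3\}$, these eigenvalues satisfy \eqref{eq:range} with $C=18$.
\end{proof}

\subsection{Construction of the retraction}

\begin{proposition}[Retraction]\label{prop:retract}
Assume Setting~\ref{setting} with $h\ge2$. Then $\Theta$ is analytic, and there exist an open set $\cU\supseteq\Theta(\Sph)$ and an analytic map $\pi\colon\cU\to\Sph$ such that for all $e\in\Sph$, $\theta\in\cU$
\begin{enumerate}
\item it holds that $\pi(\Theta(e))=e$ and $\loss(\Theta(e))=\Phi(\kappa(e))$,
\item it holds that $\loss(\theta)\ge\Phi(\kappa(\pi(\theta)))$, and equality implies $\cN^\theta=F_{\pi(\theta)}$,
\item $\Theta(e)$ is a critical point of $\loss$ if and only if $e$ is a critical point of $\kappa$, and
\item $\Theta(e)$ is a non-global local minimum point of $\loss$ if and only if $e$ is a local minimum point of $\kappa$.
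\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:retract}]
Analyticity of $\Theta$ is clear from \eqref{eq:Theta}. Let $\cU_0$ be the set of $\theta$ for which $u_1\cdots u_h\neq0$, the largest eigenvalue of $\sum_ia_i\omega_i\omega_i^\top$ is simple, and its eigenspace is not orthogonal to $\omega_2$. For $\theta\in\cU_0$ let $\pi(\theta)$ be the unit vector in this eigenspace with $\langle\pi(\theta),\omega_2\rangle>0$. Then $\cU_0$ is open and $\pi$ is analytic. At $\Theta(e)$ the matrix equals $\alpha_k\zeta_k^2ee^\top$ and $\omega_2=\zeta_ke$. Hence $\Theta(e)\in\cU_0$ and $\pi(\Theta(e))=e$. The last assertion of Lemma~\ref{lem:lower} and $\cN^{\Theta(e)}=F_e$ complete the proof of (i).

Let $\cU$ be the set of $\theta\in\cU_0$ for which all $m$ quadratic forms in \eqref{eq:lower}, taken with $e=\pi(\theta)$, are positive definite. The quantities $a$, $z$, $k$ and the ordered eigenvalues $\gamma_j$ depend continuously on $\theta$, so $\cU$ is open. By Lemma~\ref{lem:pd} it contains $\Theta(\Sph)$. On $\cU$ the inequality in (ii) follows from \eqref{eq:lower}. Equality forces $p=t^1=\dots=t^{m-1}=0$, and then $\cN^\theta=F_{\pi(\theta)}$ by the last assertion of Lemma~\ref{lem:lower}. This proves (ii).

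The ``only if'' parts of (iii) and (iv) follow from $\loss\circ\Theta=\Phi\circ\kappa$ and $\Phi'>0$. By (i) and (ii), the function $\loss-\Phi\circ\kappa\circ\pi$ is nonnegative on $\cU$ and vanishes at $\Theta(e)$. Its gradient therefore vanishes there, which gives the ``if'' part of (iii). Finally, let $e$ be a local minimum point of $\kappa$. For $\theta$ near $\Theta(e)$ the point $\pi(\theta)$ is near $e$, so
\[
\loss(\theta)\ge\Phi(\kappa(\pi(\theta)))\ge\Phi(\kappa(e))=\loss(\Theta(e))>0 .
\]
This proves (iv).
\end{proof}

\begin{remark}
The constant $3$ in Setting~\ref{setting}, which is the Gaussian kurtosis, cannot be increased. Lemma~\ref{lem:identity} does not use this bound. It shows that replacing $Z_e$ by $Z_e+b$ in all neurons of $\Theta(e)$ changes the loss by $\frac13\beta_k^2(2(3-k)b^2+b^4)$. So $\Theta(e)$ is never a local minimum point if $\kappa(e)>3$.
\end{remark}

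\section{Universality over convex domains}\label{sec:convex}

In this section we show in Lemma~\ref{lem:body} that the kurtosis of a convex body can be an increasing affine function of any quartic form. An approximate match would not suffice, since we need to reproduce degenerate critical points. We therefore first deform the ball into a body at which all relevant moments can be varied independently. Theorem~\ref{thm:univ} and Corollary~\ref{cor:intro} then follow from Proposition~\ref{prop:retract}.

\subsection{Convex bodies with prescribed kurtosis}

Let $W$ be the space of even polynomials of degree at most four on $\R^m$. We use the theorem of Seymour and Zaslavsky \cite{SZ}: given finitely many continuous integrable functions on a path-connected space with a probability measure of full support, there is a finite subset over which the average of each function equals its integral. For $m\ge 2$ we apply it to the real projective space $\Sph/\{\pm1\}$. It yields a finite set $\mathcal D=-\mathcal D\subseteq\Sph$ such that every element of $W$ has the same average over $\mathcal D$ as over $\Sph$.

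\begin{lemma}[Prescribed kurtosis]\label{lem:body}
Let $m\ge2$, $\varepsilon\in(0,1)$, and let $P$ be a quartic form on $\R^m$. Then there exist $k_0\in\R$, $\delta>0$, and a convex body $K=-K$ with $(1-\varepsilon)\Ball\subseteq K\subseteq(1+\varepsilon)\Ball$ such that the uniform distribution on $K$ satisfies the assumptions on $Y$ in Setting~\ref{setting}, with $\kappa=k_0+\delta P|_{\Sph}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:body}]
For an even smooth function $\rho\colon\Sph\to(0,\infty)$ let $K_\rho=\{t\xi:\xi\in\Sph,\ 0\le t\le\rho(\xi)\}$. Define $M(\rho)\in W^*$ by $M(\rho)(q)=\int_{K_\rho}q(y)\,dy$. If $\rho$ is close enough to $1$ in $C^2$, then $\partial K_\rho$ has positive principal curvatures, so $K_\rho$ is convex, and $K_\rho$ lies between $(1-\varepsilon)\Ball$ and $(1+\varepsilon)\Ball$. The ball has kurtosis $3(m+2)/(m+4)\in[2,3)$ in every direction. Hence for such $\rho$ we may also assume that all kurtoses of $K_\rho$ lie in $(\frac32,3)$. Fix a $C^2$-open neighborhood $\mathcal O$ of $1$ on which all this holds.

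\emph{Step 1: a deformed ball with rotation invariant moments.} Choose a smooth function $\chi\colon[-1,1]\to[0,2]$ which equals $1$ on one open interval and $2$ on another. Take its support so close to $1$ that the functions $\chi(\langle d,\cdot\rangle)$, $d\in\mathcal D$, are supported in pairwise disjoint closed caps of $\Sph$. For small $\tau>0$ the function
\[
\rho_0(\xi)=1+\tau\sum_{d\in\mathcal D}\chi(\langle d,\xi\rangle)
\]
belongs to $\mathcal O$. For $q\in W$ homogeneous of degree $j$, polar coordinates give
\[
M(\rho_0)(q)=\int_{\Ball}q+\sum_{d\in\mathcal D}I_q(d),\qquad
I_q(d)=\int_{\Sph}\frac{(1+\tau\chi(\langle d,\xi\rangle))^{m+j}-1}{m+j}\,q(\xi)\,d\xi .
\]
By the Funk--Hecke formula, an integral operator whose kernel depends only on $\langle d,\xi\rangle$ acts as a scalar on the spherical harmonics of each degree. So $I_q$ is the restriction to $\Sph$ of an element of $W$. The sum over $\mathcal D$ is thus $\#\mathcal D$ times the average of $I_q$ over $\Sph$, which does not change when $q$ is rotated. Hence $M(\rho_0)$ is rotation invariant. In particular, the uniform distribution on $K_{\rho_0}$ has a covariance matrix $\sigma^2I$ and a constant kurtosis $k_0$.

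\emph{Step 2: $M$ is a submersion at $\rho_0$.} The derivative of $M$ at $\rho_0$ in an even smooth direction $\varphi$ is the functional
\[
q\mapsto\int_{\Sph}\varphi(\xi)\rho_0(\xi)^{m-1}q(\rho_0(\xi)\xi)\,d\xi .
\]
Suppose that these functionals do not span $W^*$. Then some nonzero $q\in W$ vanishes on $\partial K_{\rho_0}$. This boundary contains relatively open pieces of the spheres of radii $1$, $1+\tau$, and $1+2\tau$. Spheres in $\R^m$ are connected, so by analyticity $q$ vanishes on all three. Then $q$ has six zeros on every line through the origin. This forces $q=0$, a contradiction.

\emph{Step 3: conclusion.} By Step 2 and the inverse function theorem on a finite-dimensional space of directions, $M(\mathcal O)$ contains a neighborhood of $M(\rho_0)$. So for small $\delta>0$ there is $\rho\in\mathcal O$ such that $K=K_\rho$ has the same volume and second moments as $K_{\rho_0}$, while
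\[
\int_K\langle e,y\rangle^4\,dy=\int_{K_{\rho_0}}\langle e,y\rangle^4\,dy+\delta\,\sigma^4\operatorname{vol}(K_{\rho_0})\,P(e)\qquad\text{for all }e\in\R^m .
\]
This body has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Take $K$, $k_0$, $\delta$ from Lemma~\ref{lem:body}. Let $\Psi(t)=\Phi(k_0+\delta t)$ for all $t$ with $k_0+\delta t>1$, and apply Proposition~\ref{prop:retract}.
\end{proof}

\subsection{Algebraic sets, many loss values, and flat saddle points}

Let $e^*=(1,0,\dots,0)\in\Sph$. The \emph{homogenization} of a polynomial $q$ of degree at most four on $\R^{m-1}$ is the quartic form
\begin{equation}\label{eq:hom}
P(e)=e_1^4\,q(e_2/e_1,\dots,e_m/e_1).
\end{equation}
If $q(0)=0$ and $\nabla q(0)=0$, then $e^*$ is a critical point of $P|_{\Sph}$ with value $0$. In this case $e^*$ is a local minimum point of $P|_{\Sph}$ if and only if $q\ge0$ near $0$.

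\begin{proof}[Proof of Corollary~\ref{cor:intro}]
In each case we specify $P$ and use the objects from the proof of Theorem~\ref{thm:univ}.

(i) Introduce a new variable for every intermediate product that is needed to form the monomials in the equations of $A$. This makes $A$ homeomorphic to the common zero set $A'\subseteq\R^{m-1}$ of finitely many polynomials $q_j$ of degree at most two. Let $P$ be the homogenization of $\sum_jq_j^2$, and let $\cU'$ be the set of $\theta\in\cU$ for which $\pi(\theta)$ has a positive first coordinate. By Proposition~\ref{prop:retract}(i) and (ii), the minimum of $\loss_K$ on $\cU'$ is $\Psi(0)>0$. The realization functions of the minimum points are exactly the $F_e$ with $e=(1,t)/|(1,t)|$, $t\in A'$. For these $e$ we have $\kappa(e)=k_0$. So the coefficients of $F_e$ determine $ee^\top$, and hence $t$, continuously. Thus $t\mapsto F_e$ is a homeomorphism onto its image.

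(ii) Let $P=P_0+\tau P_1$, where
\[
P_0(e)=\sum_{j=2}^m(e_j^2-e_1^2)^2,\qquad P_1(e)=e_1^3\sum_{j=2}^m2^je_j .
\]
The $2^{m-1}$ points $m^{-1/2}(1,\pm1,\dots,\pm1)$ are isolated zeros of $P_0|_{\Sph}\geq0$, and $P_1$ takes different values at them. For each such point $\bar e$ fix a compact neighborhood in $\Sph$ containing no other zero, and let $e^\tau$ minimize $P$ on it. Then $e^\tau\to\bar e$ as $\tau\downarrow0$, and
\[
\tau P_1(e^\tau)\le P(e^\tau)\le\tau P_1(\bar e).
\]
For small $\tau>0$ the points $e^\tau$ are therefore local minimum points of $P|_{\Sph}$ with pairwise different values. Since $\Psi$ is injective, (ii) follows.

(iii) Let $l=m-1$ and let $P$ be the homogenization of
\[
q(t)=\Delta(t)^2-t_l^4,\qquad \Delta(t)=\Bigl(\sum_{j=1}^{l-1}(t_{j+1}-t_j^2)^2\Bigr)^{1/2}.
\]
On the curve $t_j=s^{2^{j-1}}$ we have $q=-s^{2^m}$. Hence $\vartheta=\Theta(e^*)$ is a saddle point. For $|t|\le1$ we have
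\[
|t_{j+1}-t_1^{2^j}|\le\Delta(t)+2\,|t_j-t_1^{2^{j-1}}| ,
\]
so by induction $|t_l|\le|t_1|^{2^{l-1}}+2^l\Delta(t)$. Consequently
\[
q(t)\ge\Delta(t)^2-2^{4l+3}\Delta(t)^4-8|t_1|^{2^m}\ge-8|t|^{2^m}
\]
for $t$ near $0$. By \eqref{eq:hom} there is $C'>0$ with $P(e)\ge-C'|e-e^*|^{2^m}$ for $e\in\Sph$ near $e^*$. Since $\pi$ and $\Psi$ are locally Lipschitz and $\Psi$ is increasing, Theorem~\ref{thm:univ}(i) gives the claim.
\end{proof}

\section{Complexity of recognizing local minimum points}\label{sec:hard}

In this section we prove Theorem~\ref{thm:hard}. Lemma~\ref{lem:quartic} encodes a system of quadratic equations in a degenerate critical point of a quartic form, in the spirit of Murty and Kabadi \cite{MK}. Lemma~\ref{lem:density} is an effective counterpart of Lemma~\ref{lem:body}. We rely on two published results.

\begin{description}
\item[(A)] It is $\exists\R$-complete to decide whether given rational polynomials of degree at most two have a common zero in the closed unit ball \cite[Lemma~3.9]{Schaefer}.
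\item[(B)] Consider a formula with one block of $n$ quantified real variables, at most two free variables, and a bounded number of polynomials of bounded degree. It is equivalent to a quantifier-free formula whose polynomials have degree $2^{O(n)}$. If the original coefficients are integers of bit size at most $\tau$, then the new ones are integers of bit size $\tau2^{O(n)}$ \cite[Theorem~14.16]{BPR}.
\end{description}

\subsection{From quadratic equations to noise densities}

\begin{lemma}[Encoding in a quartic form]\label{lem:quartic}
From an instance of the problem in \textnormal{(A)} one can compute in polynomial time $m\geq 2$ and a rational quartic form $P$ on $\R^m$ with the following properties. The point $e^*$ is a critical point of $P|_{\Sph}$ with $P(e^*)=0$, and it is a local minimum point if and only if the instance has no solution.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:quartic}]
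Let the instance have the variables $t_1,\dots,t_n$. Homogenize its polynomials to quadratic forms $q_1,\dots,q_N$ with a new variable $t_0$, and let $q_0=t_0^2-t_1^2-\dots-t_{n+1}^2$. Every nonzero zero of $q_0$ has $t_0\ne0$. Hence $q_0,\dots,q_N$ have a common zero $t\in\R^{n+2}\setminus\{0\}$ if and only if the instance has a solution. Let $m=n+4$ and let $P$ be the homogenization of
\[
q(t,s)=\sum_{j=0}^Nq_j(t)^2+(s-|t|^2)^2-s^3 .
\]
Then $q(0)=0$ and $\nabla q(0)=0$. If $t$ is a common zero with $|t|=1$, then $q(rt,r^2)=-r^6$ for all $r$. If there is no such zero, then $\sum_jq_j(t)^2\ge\gamma|t|^4$ for some $\gamma\in(0,1]$ and all $t$. In that case $q(t,s)\ge\frac\gamma2s^2-s^3\ge0$ for $s\le\frac\gamma2$.
\end{proof}

\begin{lemma}[Effective choice of the density]\label{lem:density}
Fix $h\ge2$ and a rational $\varepsilon\in(0,1)$. From $m\ge2$ and a rational quartic form $P$ on $\R^m$ with $P(e^*)=0$ one can compute in polynomial time a polynomial $\psi$ as in Theorem~\ref{thm:hard} and rational numbers $k$ and $\delta>0$ such that
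\begin{enumerate}
\item the density proportional to $\psi\mathbf 1_{\Ball}$ satisfies the assumptions on $Y$ in Setting~\ref{setting}, with $\kappa=k+\delta P|_{\Sph}$, and
\item the vector $\Theta(e^*)$ is rational and computable in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Let $V$ be uniform on $\Ball$. Its moments with an odd exponent vanish, and the others are the rational numbers
\[
\E\prod_jV_j^{2n_j}=\frac{\prod_j(2n_j-1)!!}{(m+2)(m+4)\cdots(m+2\sum_jn_j)} .
\]
In particular, $V$ has covariance matrix $\sigma^2I$ with $\sigma^2=\frac1{m+2}$ and kurtosis $k_{\Ball}=\frac{3(m+2)}{m+4}$. The Gram matrix of the monomial basis of $W$ with respect to $V$ is invertible, rational, and of polynomial size. Solving two linear systems, we compute $\psi_1,\psi_2\in W$ which are orthogonal to all polynomials of degree at most two and satisfy
\[
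\E[\psi_1(V)\langle e,V\rangle^4]=\sigma^4|e|^4,\qquad \E[\psi_2(V)\langle e,V\rangle^4]=\sigma^4P(e)\qquad\text{for all } e\in\R^m .
\]
Let $H$ be $1$ plus the sum of the absolute values of all coefficients of $\psi_1$, $\psi_2$, and $P$, and let $\delta=\varepsilon/((m+4)H)$. By bisection we find in polynomial time a rational $s>0$ such that
\[
k=1+105(m+2)s^2\qquad\text{satisfies}\qquad|k-k_{\Ball}|\le\delta .
\]
Let $\psi=1+(k-k_{\Ball})\psi_1+\delta\psi_2$. The absolute values of the coefficients of $\psi-1$ sum to at most $\varepsilon$, so $\psi>0$ on $\Ball$. The associated density is even and has covariance matrix $\sigma^2I$ and kurtosis $\kappa=k+\delta P|_{\Sph}$. Moreover, $|\kappa-k_{\Ball}|\le\delta H<\frac1{m+4}$. Since $2\le k_{\Ball}=3-\frac6{m+4}$, this proves (i).

Finally, $\kappa(e^*)=k$, the number $\alpha_k$ is rational, and $\zeta_k/\sigma=2/(105s)$. So (ii) follows from \eqref{eq:Theta}.
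\end{proof}

\subsection{Completeness}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given an instance of the problem in (A), compute $P$ by Lemma~\ref{lem:quartic}, and then $\psi$ and $\theta=\Theta(e^*)$ by Lemma~\ref{lem:density}. By Proposition~\ref{prop:retract}, $\theta$ is a critical point with positive loss, and it is a local minimum point if and only if the instance has no solution. This proves both hardness assertions.

For membership, consider any input. The moment formula above shows that $\loss$ is a rational polynomial of degree eight which is computable in polynomial time. The set
\[
I=\bigl\{r>0:\ \forall\theta'\in\R^{\fd}\ \bigl(|\theta'-\theta|^2\le r^2\Rightarrow\loss(\theta')\ge\loss(\theta)\bigr)\bigr\}
\]
is an initial segment of $(0,\infty)$, and it is non-empty exactly if $\theta$ is a local minimum point. If $I$ is non-empty and bounded, then by (B) its supremum is a root of a nonzero integer polynomial whose coefficients have bit size at most exponential in a polynomial of the input length. By Cauchy's lower bound for nonzero roots there is thus a polynomially bounded $N$, computable from the input length, such that $I\ne\varnothing$ if and only if $2^{-2^N}\in I$. The last condition is a universal sentence of polynomial length, because $r_N=2^{-2^N}$ is determined by the equations $2r_0=1$ and $r_{j+1}=r_j^2$.
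\end{proof}

\begin{remark}[Upper bounds]\label{rem:upper}
For every density, the partial derivatives of $\loss$ have degree at most seven. By B\'ezout's inequality their complex zero set has at most $7^{\fd}$ irreducible components, and $\loss$ is constant on each. So $\loss$ has at most $7^{\fd}$ critical values.

Next let $\vartheta$ be a saddle point and $D(r)=\loss(\vartheta)-\min_{|\theta-\vartheta|\le r}\loss(\theta)>0$. The graph of $D$ lies in the boundary of the set of $(r,t)$ for which some $\theta$ satisfies $|\theta-\vartheta|^2\le r^2$ and $\loss(\theta)\le\loss(\vartheta)-t$. By (B), for small $r$ this graph lies on an algebraic curve of degree $2^{O(\fd)}$. The leading Puiseux exponent of $D$ is at most this degree. For fixed $h$ both upper bounds are $2^{O(m)}$, so Corollary~\ref{cor:intro}(ii) and (iii) are optimal up to the constant in the exponent.
\end{remark}

\section{Non-global local minima for the uniform distribution on the cube}\label{sec:cube}

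In this section we prove Theorem~\ref{thm:cube}. The network now uses $\sum_{j\in J}y_j^2$ as its substitute for a constant. Lemma~\ref{lem:cubelower} takes the place of Lemmas~\ref{lem:identity} and~\ref{lem:lower}. Since the coordinates are independent, no direction has to be adapted to $\theta$.

\subsection{A lower bound for the loss}

Let $(X,Y)$ be uniform on $[-1,1]^{1+m}$, let $K$, $J$, $s$ be as in Theorem~\ref{thm:cube}, and let
\[
\lambda=\frac1{s+5},\qquad F=\lambda\Bigl(7X^3+3X\sum_{j\in J}Y_j^2\Bigr).
\]
Let $\mathcal A$ be the space of affine functions of $(Y_j)_{j\notin J}$ with the $L^2$ inner product. For $\theta$ with $u_1\cdots u_h\ne0$ we write
\[
\cN^\theta=c+\lambda\sum_iA_i(\ell_i+\nu_i)^3,\qquad \ell_i=X+\sum_{j\in J}z_{ij}Y_j,\qquad\nu_i\in\mathcal A,
\]
where $\lambda A_i=v_iu_i^3$ and $u_i(\ell_i+\nu_i)=u_iX+\langle w_i,Y\rangle+b_i$.

\begin{lemma}[Lower bound on the cube]\label{lem:cubelower}
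For all $\theta$ with $u_1\cdots u_h\ne0$ it holds that
\begin{multline}\label{eq:cube}
\lambda^{-2}\Bigl(\loss_K(\theta)-\frac{4\lambda}{15}\Bigr)\ge\frac45\Bigl\|\sum_iA_i\nu_i\Bigr\|^2-\frac85\sum_iA_i\|\nu_i\|^2\\
+\sum_{j\in J}\Bigl(\frac45\Bigl\|\sum_iA_iz_{ij}^2\nu_i\Bigr\|^2+4\Bigl\|\sum_iA_iz_{ij}\nu_i\Bigr\|^2\Bigr).
\end{multline}
Moreover, $\|F-X\|^2=\frac{4\lambda}{15}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cubelower}]
For $r=F-X$ we have
\[
\E[X^3r]=\lambda+\frac{\lambda s}5-\frac15=0,\qquad \E[Xr\mid Y]=\lambda\Bigl(\sum_{j\in J}\bigl(Y_j^2-\tfrac13\bigr)-\frac4{15}\Bigr).
\]
Since $Y_j^2$ has mean $\frac13$ and variance $\frac4{45}$, this gives $\E[XY_j^2r]=0$ for $j\in J$. Hence $\E[Fr]=0$ and $\|r\|^2=-\E[Xr]=\frac{4\lambda}{15}$. Independence and symmetry of the coordinates also give $\E[(\ell_i+\nu_i)^3r]=-\frac{4\lambda}5\|\nu_i\|^2$. Therefore
\[
\loss_K(\theta)=\frac{4\lambda}{15}+\|\cN^\theta-F\|^2-\frac85\lambda^2\sum_iA_i\|\nu_i\|^2 .
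\]
The spaces $(X^2-\frac13)\mathcal A$, $(Y_j^2-\frac13)\mathcal A$, and $XY_j\mathcal A$ with $j\in J$ are pairwise orthogonal. They are orthogonal to $F$, $\ell_i^3$, and $\ell_i\nu_i^2$, which are odd in $(X,(Y_j)_{j\in J})$. They are also orthogonal to $c$ and $\nu_i^3$, which do not depend on these variables. So only $3\lambda\sum_iA_i\ell_i^2\nu_i$ contributes to the projections of $\cN^\theta-F$ onto them, and these projections are
\[
3\lambda(X^2-\tfrac13)\sum_iA_i\nu_i,\qquad 3\lambda(Y_j^2-\tfrac13)\sum_iA_iz_{ij}^2\nu_i,\qquad 6\lambda XY_j\sum_iA_iz_{ij}\nu_i .
\]
Bessel's inequality now gives \eqref{eq:cube}.
\end{proof}

\subsection{Construction of the local minimum points}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $R>0$ be large and define $\vartheta$ as follows, with $c=0$, $u_i=1$, and $\nu_i=0$ for all $i$. For each $j\in J$ take two neurons with $\ell_i=X\pm RY_j$ and $A_i=\frac1{2R^2}$. The remaining $h-2s\ge1$ neurons have $\ell_i=X$. Choose their coefficients $A_i$ with sum $A=7-\frac s{R^2}>0$, one of them positive and the others negative. Then $\cN^\vartheta=F$, and $\vartheta$ has $2s+1$ distinct pivots and $2s+1$ positive slopes.

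In an orthonormal basis of $\mathcal A$, the right-hand side of \eqref{eq:cube} is a sum of copies of one quadratic form $Q^\theta$ on $\R^h$, obtained by replacing each $\nu_i$ by a number $t_i$. This form depends continuously on $\theta$. By Lemma~\ref{lem:cubelower} it therefore suffices to show that $Q^\vartheta$ is positive definite.

Write the two entries of $t$ that belong to $j\in J$ as $S_j\pm D_j$. Let $T$ be the mean of the remaining entries with the weights $A_i/A$. Lemma~\ref{lem:cluster} gives
\[
Q^\vartheta(t)\ge\frac45\Bigl(AT+\frac1{R^2}\sum_jS_j\Bigr)^2-\frac85AT^2+\Bigl(\frac45-\frac8{5R^2}\Bigr)\sum_jS_j^2+\frac{12}{5R^2}\sum_jD_j^2 ,
\]
with strict inequality unless the remaining entries all equal $T$. As $R\to\infty$, the sum of the first three terms converges to the positive definite form $28T^2+\frac45\sum_jS_j^2$ in $(T,S)$. Hence $Q^\vartheta$ is positive definite for large $R$. Thus $\vartheta$ is a local minimum point with loss $\frac{4\lambda}{15}>0$.
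\end{proof}

\end{document}
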